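\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for the\\ Sequential Projected Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Cornelis and Vanroose for
the exact Sequential Projected Newton method. Subtracting a constant from the
constraint violation leaves the line-search unchanged, and ensures that an
increase of the penalty parameter cannot increase the merit value. The theorem
then follows from one telescoping inequality, under its original hypotheses.
This removes the step of the original proof in which the penalty parameter is
taken to be eventually constant, and we show by an example that this step can
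fail. We also replace the two second-order lemmas behind the line-search by a
single convexity argument.
\end{abstract}

\section{Introduction}

Regularization of a nonlinear inverse problem by the discrepancy principle
leads to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n}\Psi(x)\qquad\text{subject to}\qquad
c(x):=\frac12\|s(x)-b\|^2-\frac{\sigma^2}{2}\le 0 .
\end{equation}
Here $b\in\mathbb{R}^m$ contains the measurements and $\sigma$ is the
noise-level. Throughout, the regularization function
$\Psi:\mathbb{R}^n\to\mathbb{R}$ is convex, and both $\Psi$ and the forward
model $s:\mathbb{R}^n\to\mathbb{R}^m$ are continuously differentiable. We write
$J(x)$ for the Jacobian of $s$, so that $\nabla c(x)=J(x)^T(s(x)-b)$. The goal
is to solve the Karush-Kuhn-Tucker (KKT) equations of \eqref{eq:problem} with
an active constraint,
\begin{equation}\label{eq:kkt}
\nabla\Psi(x)+\lambda\nabla c(x)=0,\qquad c(x)=0 .
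\end{equation}

The Sequential Projected Newton method of Cornelis and Vanroose \cite{CV} keeps
$\Psi$ and linearizes $s$. At an iterate $x$, its exact version minimizes
$\Psi(x+p)$ subject to $\|s(x)+J(x)p-b\|=\sigma$, by computing a solution
$(p,\lambda)$ of
\begin{subequations}\label{eq:sub}
\begin{align}
\nabla\Psi(x+p)+\lambda\bigl(\nabla c(x)+J(x)^TJ(x)p\bigr)&=0,\label{eq:suba}\\
c(x)+\nabla c(x)^Tp+\tfrac12\|J(x)p\|^2&=0.\label{eq:subb}
\end{align}
\end{subequations}
Following Fukushima, Luo and Tseng \cite{FLT}, progress is measured by the
merit function
\[
F_r(x)=\Psi(x)+r[c(x)]_+,\qquad [t]_+=\max\{0,t\}.
\]
The next iterate is $x+\beta p$, where the step-length $\beta\in(0,1]$
satisfies
\begin{equation}\label{eq:descent}
F_r(x+\beta p)-F_r(x)\le-\frac{\eta\lambda\beta}{2}\|J(x)p\|^2
\end{equation}
for a fixed $\eta\in(0,1)$.

The main theorem of \cite{CV}, Theorem~2.3 there, gives conditions under which
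a sub-sequence of the iterates converges to a solution of \eqref{eq:kkt}. The
obstacle in proving it is that the penalty parameter $r$ grows during the
iteration. Successive instances of \eqref{eq:descent} therefore concern
different functions, and raising $r$ can undo an earlier decrease. The proof in
\cite{CV} deals with this by asserting that $r$ is eventually constant, which
does not follow from the hypotheses. Our observation is that the obstacle
disappears when $[c]_+$ is replaced by $[c]_+-C$ for a large constant $C$.

Section~\ref{sec:deriv} contains the proof. In Section~\ref{sec:related} we
compare it with earlier arguments, and in Section~\ref{sec:test} we give a
problem on which $r$ increases in every iteration. Section~\ref{sec:concl}
concludes. The appendix, which is not needed for the main theorem, treats
Jacobians without full column rank.

\section{Derivation of the convergence theorem}\label{sec:deriv}

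We first show that the line-search is well defined. The convergence theorem
takes \eqref{eq:descent} as a hypothesis, so its proof does not depend on the
following lemma, which replaces Lemmas~2.1 and~2.2 of \cite{CV}.

\begin{lemma}\label{lem:descent}
Let $(p,\lambda)$ solve \eqref{eq:sub} at a point $x$ where $J(x)$ has full
column rank, and let $r\ge\lambda>0$. Then \eqref{eq:descent} holds for all
sufficiently small $\beta>0$.
\end{lemma}

\begin{proof}
We may assume $p\neq0$. The function
$M(\beta)=\Psi(x+\beta p)+r[c(x)+\beta\nabla c(x)^Tp]_+$ is convex, with
$M(0)=F_r(x)$ and, by \eqref{eq:subb}, $M(1)=\Psi(x+p)$. Convexity of $\Psi$
and \eqref{eq:sub} give
\begin{align}
\Delta:=M(1)-M(0)&\le\nabla\Psi(x+p)^Tp-r[c(x)]_+\label{eq:delta}\\
&=\lambda c(x)-r[c(x)]_+-\frac\lambda2\|J(x)p\|^2
\le-\frac\lambda2\|J(x)p\|^2,\notag
\end{align}
so $\Delta<0$. Since $c$ is differentiable and $[\,\cdot\,]_+$ is Lipschitz,
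for small $\beta>0$ we have
\[
F_r(x+\beta p)-F_r(x)=M(\beta)-M(0)+o(\beta)
\le\beta\Delta+o(\beta)\le\eta\beta\Delta .\qedhere
\]
\end{proof}

\begin{remark}
The rank was used only to get $\Delta<0$. In the local setting of
\cite[Lemma~1.3]{CV}, where $\Psi$ is twice continuously differentiable and
$\nabla^2\Psi(x)+\lambda J(x)^TJ(x)$ is positive definite near the solution, it
is not needed. There $p\ne0$ and $J(x)p=0$ imply $p^T\nabla^2\Psi(x)p>0$, which
makes \eqref{eq:delta} strict.
\end{remark}

We now come to the main result.

\begin{theorem}[{Cornelis and Vanroose \cite[Theorem~2.3]{CV}}]\label{thm:main}
Let $x_0$ and $r_0$ be given. For every $k\ge1$, let $(p_k,\lambda_k)$ solve
\eqref{eq:sub} at $x_{k-1}$, and let
\[
r_k=\max(2\lambda_k,r_{k-1}),\qquad x_k=x_{k-1}+\beta_kp_k,
\]
where $\beta_k\in(0,1]$ satisfies \eqref{eq:descent} with
$(x,p,\lambda,r)=(x_{k-1},p_k,\lambda_k,r_k)$. Assume that
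\begin{itemize}
\item[(i)] the sequence $(x_k,\lambda_k)$ is bounded,
\item[(ii)] $\beta_k\lambda_k>\gamma$ for all $k$ and some $\gamma>0$,
\item[(iii)] $J(x_{k-1})^TJ(x_{k-1})\succeq\mu I$ for all $k$ and some $\mu>0$.
\end{itemize}
Then $(x_k,\lambda_k)$ has a convergent sub-sequence, and the limit of every
such sub-sequence solves \eqref{eq:kkt}.
\end{theorem}

\begin{proof}
By (i), $C=\sup_{k\ge0}[c(x_k)]_+$ is finite. Put
\[
G_r(x)=F_r(x)-rC=\Psi(x)+r\bigl([c(x)]_+-C\bigr).
\]
At every iterate, $G_r$ is nonincreasing in $r$. Hence \eqref{eq:descent}, (ii)
and $r_k\ge r_{k-1}$ give
\begin{equation}\label{eq:key}
\frac{\eta\gamma}{2}\|J(x_{k-1})p_k\|^2
\le G_{r_k}(x_{k-1})-G_{r_k}(x_k)
\le G_{r_{k-1}}(x_{k-1})-G_{r_k}(x_k).
\end{equation}
The right-hand side telescopes, and $G_{r_k}(x_k)$ is bounded because $x_k$ and
$r_k=\max(r_0,2\lambda_1,\dots,2\lambda_k)$ are. So the left-hand side is
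summable, and $p_k\to0$ by (iii).

By (i) there is a convergent sub-sequence. Along any such sub-sequence, say
$(x_k,\lambda_k)\to(\bar x,\bar\lambda)$, we also have
$x_{k-1}=x_k-\beta_kp_k\to\bar x$. By continuity, \eqref{eq:sub} holds for
$(x,p,\lambda)=(\bar x,0,\bar\lambda)$, and this is \eqref{eq:kkt}.
\end{proof}

\section{Reference proofs and related work}\label{sec:related}

The first point of reference is the proof in \cite{CV}, the only earlier proof
of Theorem~\ref{thm:main} that we know of. It has three steps: reduce to a
constant penalty parameter for large $k$, deduce $p_k\to0$ from the convergence
of the merit values, and pass to the limit in \eqref{eq:sub}. The first step is
not valid, as Section~\ref{sec:test} shows. Our proof drops it. Inequality
\eqref{eq:key} holds from the first iteration on, and no final or limiting
penalty parameter appears. The plan of showing $p_k\to0$ and then passing to
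the limit is taken from \cite{CV}.

A second point of reference is the established way of handling a growing
penalty parameter in sequential quadratic programming. One takes a lower bound
$\ell$ for the objective and works with a shifted and rescaled merit function,
which here would be $(\Psi-\ell)/r+[c]_+$. This device is used by Bolte and
Pauwels \cite{BP}, who adapt arguments of Auslender \cite{Auslender}, and
recently by Oztoprak and Byrd \cite[proof of Theorem~3.8]{OB}; see also
\cite{BCWW}. It is the closest predecessor of our argument, and it could also
be used to repair the proof in \cite{CV}. One would shift the objective, divide
the $k$th descent inequality by $r_k$, telescope, and then remove the weights
$1/r_k$. Shifting the constraint violation instead is a small change, but it
makes both the division and the weights unnecessary. Rescaling keeps its
advantage when $r_k$ may be unbounded, a case that (i) excludes. Our shift can
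also be read as an instance of the classical device of subtracting accumulated
errors from an almost decreasing sequence, as in Robbins and Siegmund
\cite{RS}. Here the errors $C(r_k-r_{k-1})$ can be summed explicitly.

For the line-search, \cite{CV} uses second-order Taylor expansions of $\Psi$
and $c$, an integral formula for $\nabla\Psi$, and bounds on both Hessians.
This requires $\nabla^2c$, which need not exist when $s$ is only continuously
differentiable. Lemma~\ref{lem:descent} keeps the evaluation of
$\nabla\Psi(x+p)^Tp$ from \cite[Lemma~2.1]{CV} and replaces the rest by the
convexity of $M$. Comparing a merit function with such a convex model is a
standard technique, for which we refer to Han \cite{Han} and Burke
\cite{Burke}. None of the results mentioned in this section is used in our
proofs.

\section{Test problem: a strictly increasing penalty parameter}\label{sec:test}

Take $n=m=1$ and
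\[
\Psi(x)=-x,\qquad s(x)=2-e^{-x},\qquad b=0,\qquad\sigma=1 .
\]
Every $x\in[-1,0)$ is feasible, and $J(x)=e^{-x}>1$. At such a point the unique
solution of \eqref{eq:sub} with $\lambda>0$ is
\[
p=1-e^{x},\qquad\lambda=e^{x}.
\]
Since $1+x<e^x<1$, we have $x<x+p<0$. Moreover $0<J(x)p\le e-1<2$, so
\[
F_r(x+p)-F_r(x)=-p=-\lambda J(x)p\le-\frac\lambda2\bigl(J(x)p\bigr)^2 .
\]
Thus $\beta=1$ satisfies \eqref{eq:descent} for every $r$ and every
$\eta\in(0,1)$.

Now start from $x_0=-1$ and $r_0=1/2$ and take full steps. The iterates
increase strictly and stay in $[-1,0)$, and all hypotheses of
Theorem~\ref{thm:main} hold with $\mu=1$ and $\gamma=1/3$. However,
$r_k=2e^{x_{k-1}}$ is strictly increasing, so it is not constant along any
sub-sequence. The theorem of \cite{CV} is therefore correct, but it cannot be
proved by showing that the penalty parameter stops changing.

\section{Conclusions and outlook}\label{sec:concl}

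After a constant shift of the constraint violation, the convergence theorem for
the exact Sequential Projected Newton method reduces to the single inequality
\eqref{eq:key}. Neither the theorem nor the line-search requires second
derivatives. As in \cite{CV}, solvability of the sub-problems and conditions
(i) and (ii) are assumed. It would be useful to find safeguards that enforce
them, and to analyze the inexact variant without line-search that \cite{CV}
recommends in practice. We make no claim about that variant.

\appendix
\section{Jacobians without full column rank}

Condition (iii) rules out underdetermined problems, which \cite{CV} leaves for
future work. Inequality \eqref{eq:key} does not use (iii), and it gives a
convergence result in this case too, with each multiplier paired with the point
at which it was computed.

\begin{theorem}
Assume the hypotheses of Theorem~\ref{thm:main} except (iii). Then every
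accumulation point $(\bar x,\bar\lambda)$ of $(x_{k-1},\lambda_k)$ solves
\eqref{eq:kkt}.
\end{theorem}

\begin{proof}
By \eqref{eq:key}, the bounded sequence $G_{r_k}(x_k)$ is nonincreasing, so it
converges and $J(x_{k-1})p_k\to0$. Hence
$\nabla c(x_{k-1})^Tp_k=(s(x_{k-1})-b)^TJ(x_{k-1})p_k\to0$. Writing
$g_k=\nabla\Psi(x_{k-1}+p_k)$, we get from \eqref{eq:sub} and (i) that
\[
c(x_{k-1})\to0,\qquad g_k^Tp_k\to0,\qquad g_k+\lambda_k\nabla c(x_{k-1})\to0 .
\]
In particular $c(\bar x)=0$. The bounded monotone sequence $r_k$ converges, and
therefore so does $\Psi(x_k)=G_{r_k}(x_k)-r_k([c(x_k)]_+-C)$. Since
$0<1/\beta_k<\lambda_k/\gamma$ is bounded, it follows that
$d_k=(\Psi(x_k)-\Psi(x_{k-1}))/\beta_k\to0$. For any $z\in\mathbb{R}^n$, using
the convexity of $\Psi$ twice gives
\begin{align*}
\Psi(z)&\ge\Psi(x_{k-1}+p_k)+g_k^T(z-x_{k-1}-p_k)\\
&\ge\Psi(x_{k-1})+d_k+g_k^T(z-x_{k-1})-g_k^Tp_k .
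\end{align*}
Along a sub-sequence with $(x_{k-1},\lambda_k)\to(\bar x,\bar\lambda)$, this
becomes $\Psi(z)\ge\Psi(\bar x)-\bar\lambda\nabla c(\bar x)^T(z-\bar x)$. So
$\bar x$ minimizes $z\mapsto\Psi(z)+\bar\lambda\nabla c(\bar x)^Tz$, and thus
$\nabla\Psi(\bar x)+\bar\lambda\nabla c(\bar x)=0$.
\end{proof}

\end{document}
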